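# The Logic of Counterpossibles over the Induction Hierarchy Is Not Axiomatizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper interprets the language of Huang and Wen's stratified counterpossible logic in arithmetic. Impossibilities are graded by an effective increasing sequence of true theories containing $I\Sigma_1$. The two necessities express provability in the first theory and in the union, and a conditional is evaluated in the theories consistent with its antecedent. The main theorem concerns the grading of Peano arithmetic by $I\Sigma_1,I\Sigma_2,\dots$. The propositional laws whose instances are all provable in Peano arithmetic form a $\Pi^0_2$-complete set, and those whose instances are all true form a $\Pi^0_2$-hard set. Neither has a recursive axiomatization. This holds already at nesting depth two, and under any arithmetically definable treatment of contradictory antecedents. Two positive results, for the semantics in which antecedents refuted by the first theory are vacuous, mark the boundary. At depth one both sets are coNP-complete, and the laws provable under every grading are finitely axiomatized and decidable.

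## 1 Introduction

A theory of counterpossibles should explain why some conditionals with impossible antecedents are correct and others are not. Mathematics supplies clear cases of both kinds.

1. If Ackermann's function were not total, there would be a largest prime.
2. If Ackermann's function were not total, $\Sigma_2$-induction would fail.

Vacuists count both as true [11, 20]. Non-vacuists can reject the first by evaluating it at impossible worlds [13], and Jenny [7] argues that computability theory relies on such distinctions.

Huang and Wen [6] observe that impossibilities are not all alike. Their systems $\mathbf{SCP}$ and $\mathbf{SCP1}$ separate possible worlds, impossible worlds that obey logic, and anti-logical worlds, and they give completeness and decidability proofs for both. They want the truth of a counterpossible to depend on a real connection between antecedent and consequent, and they ask for a finer account of the impossible worlds.

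Their models leave that connection to a largely unconstrained selection function. For example, if the antecedent is logically impossible, selecting one world at which every formula holds meets all the constraints of $\mathbf{SCP1}$. This leaves a basic question: what are the laws of counterpossibles once the grades of impossibility and the connection are actually specified?

This paper answers the question for arithmetic, where the connection is proof and the grades are theories.

- **Main result (Theorem 11).** When Peano arithmetic $\mathsf{PA}$ is graded by the fragments $I\Sigma_n$, the provable laws are $\Pi^0_2$-complete. No recursively axiomatized system with only true instances proves all of them. Nesting depth two suffices, and Corollary 12 extends this to a semantics with all three of Huang and Wen's layers.
- **Depth one (Theorem 8).** For the same grading, the laws without nesting have a simple description and are coNP-complete.
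- **All gradings (Theorems 5 and 6).** The laws provable under every effective grading by true extensions of $I\Sigma_1$ form a finitely axiomatized, decidable system $\mathbf{ACP}$.

The closest earlier work is in provability logic. Over $\mathsf{PA}$, our conditional with antecedent $\top$ is Feferman's provability predicate [2], studied by Visser [19]. Shavrukov [15] completely axiomatized its joint logic with ordinary provability, for the grading by $I\Sigma_n$. Our main result shows that axiomatizability is lost when the antecedent may vary. Logics that compare witnesses of provability go back to Guaspari and Solovay [3] and Švejdar [17].

Vardanyan [18] proved $\Pi^0_2$-completeness for *quantified* provability logic. Kocurek, Walsh and Weiss [9] proved that the *quantified* logic of Stalnaker's semantics is not axiomatizable. The language here has no quantifiers.

Our arithmetical constructions adapt Solovay's method [16]. Versions of it that use reflection between the theories $I\Sigma_n$ appear in [15, 5]. The new ingredient is a simulation of counter machines by comparisons between degrees of impossibility.

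## 2 Philosophical Motivation

Someone who supposes that a theorem fails keeps as much mathematics as the supposition allows. In arithmetic, the usual measure of how much is kept is the amount of induction. Recall that $I\Sigma_n$ is $\mathsf{PA}$ with induction restricted to $\Sigma_n$ formulas. We distinguish three regions.

**Possible worlds.** These are the models of $\mathsf{PA}$. Thus a sentence counts as impossible when $\mathsf{PA}$ refutes it.

**Impossible but normal worlds.** These are the other models of the base theory $I\Sigma_1$. The more induction they satisfy, the closer they are to being possible.

**Worlds outside the base theory.** We set these aside until Section 5, where we show that admitting them does not affect the main result.

The classes of models of the theories $I\Sigma_n$ are nested, so they form a system of spheres in the sense of Lewis [11]. We use his truth condition.

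**Example.** If $I\Sigma_2$ were inconsistent, $I\Sigma_1$ would still be consistent.

The antecedent is refuted by $I\Sigma_3$, but by Gödel's theorem it is consistent with $I\Sigma_2$. The closest antecedent worlds therefore satisfy $I\Sigma_2$, which proves the consequent. So the conditional is true, and the one with the opposite consequent is false. The grading matters here, since the antecedent does not imply the consequent over $I\Sigma_1$.

Such a conditional is itself a statement about proofs, and hence a sentence of arithmetic. It has a truth value in every normal world, so nested conditionals need no further stipulation. Worlds can disagree about what is provable, and the necessities accordingly obey Löb's axiom in place of the $\mathbf{S5}$ axioms of [6].

## 3 Arithmetical Counterpossible Logic ($\mathbf{ACP}$)

This section defines the interpretation and determines the laws that do not depend on the grading.

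**Definition (Formal Language).** As in [6], formulas are given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid\Box_M\varphi\mid\Box_L\varphi\mid(\varphi>\varphi).$$
The other connectives, $\top$, $\bot$ and the diamonds have their usual meanings. The *depth* of a formula is the nesting depth of $\Box_M$, $\Box_L$ and $>$. Formulas of depth zero are *Boolean*. We use two forms of Lewis's comparative possibility:
$$\varphi\sqsubset\psi:=(\varphi\vee\psi)>\neg\varphi,\qquad\quad \varphi\sqsubseteq\psi:=\Box_L\neg\varphi\vee\neg(\psi\sqsubset\varphi).$$

### 3.1 Semantics

**Definition (Stratification).** A *stratification* $\mathcal T$ is a sequence $T_0,T_1,\dots$ of true arithmetical theories, given by a primitive recursive relation "$a$ is an axiom of $T_n$". We require $I\Sigma_1$ to prove that the axiom sets increase and include the axioms of $I\Sigma_1$. The union is denoted by $T$.

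Write $\Box_nA$ for the usual formalization of $T_n\vdash A$, in which $n$ may be a variable, and $\Diamond_nA$ for $\neg\Box_n\neg A$. Free variables under a box stand for numerals. In $I\Sigma_1$, each $\Box_n$ and the predicate $\exists n\,\Box_n$ satisfy the derivability conditions and Löb's theorem. Also, $I\Sigma_1$ proves $S\to\Box_0S$ for every $\Sigma_1$ formula $S$ (*$\Sigma_1$-completeness*). See [4] for these facts.

The *rank* $\operatorname{rk}A$ is the least $n$ with $\Box_n\neg A$, or $\infty$ if there is none. It is well defined in $I\Sigma_1$, which proves
$$\Diamond_nA\leftrightarrow n<\operatorname{rk}A,\qquad \operatorname{rk}(A\vee B)=\max(\operatorname{rk}A,\operatorname{rk}B).$$

**Definition (Truth Conditions).** A *realization* $*$ assigns an arithmetical sentence to each variable, commutes with the Boolean connectives, and satisfies
$$(\Box_L\varphi)^*=\Box_0\varphi^*,\qquad(\Box_M\varphi)^*=\exists n\,\Box_n\varphi^*,$$
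$$(\varphi>\psi)^*=\Box_0\neg\varphi^*\vee\exists n\,\big(\Diamond_n\varphi^*\wedge\Box_n(\varphi^*\to\psi^*)\big).$$

**Definition (Validity).** The *provable laws* and the *true laws* of $\mathcal T$ are
$$\mathbf{Pr}(\mathcal T)=\{\varphi: T\vdash\varphi^*\text{ for all }*\},\qquad \mathbf{Tr}(\mathcal T)=\{\varphi:\mathbb N\vDash\varphi^*\text{ for all }*\}.$$
Since $T$ is true, $\mathbf{Pr}(\mathcal T)\subseteq\mathbf{Tr}(\mathcal T)$.

### 3.2 Validities

**Lemma 1 (Rank Clauses).** *Write $r(\varphi)$ for $\operatorname{rk}\varphi^*$. Provably in $I\Sigma_1$, the realization of each formula on the left is equivalent to the condition on the right.*

| Formula | Condition |
|---|---|
| $\Box_L\varphi$ | $r(\neg\varphi)=0$ |
| $\Box_M\varphi$ | $r(\neg\varphi)<\infty$ |
| $\varphi>\psi$ | $r(\varphi)=0$ or $r(\varphi\wedge\neg\psi)<r(\varphi)$ |
| $\varphi\sqsubset\psi$ | $r(\varphi)=0$ or $r(\varphi)<r(\psi)$ |
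| $\varphi\sqsubseteq\psi$ | $r(\varphi)\le r(\psi)$ |

*Proof.* The first three rows restate the truth conditions. By the third, $\varphi\sqsubset\psi$ says that $\max(r(\varphi),r(\psi))$ is zero or exceeds $r(\varphi)$. This gives the fourth row, and the fifth follows. ∎

**Proposition 2.** *$I\Sigma_1$ proves every realization of the conditional axioms of $\mathbf{SCP1}$, namely*
$$\varphi>\varphi,\qquad \Diamond_L\varphi\to\neg(\varphi>\neg\varphi),\qquad \Diamond_Y\varphi\wedge\Box_Y\psi\to(\varphi>\psi)\quad(Y=L,M).$$

*Proof.* For the first two, $r(\varphi\wedge\neg\varphi)=0$ and $r(\varphi\wedge\neg\neg\varphi)=r(\varphi)$. In the third, the premises give $r(\varphi\wedge\neg\psi)\le r(\neg\psi)<r(\varphi)$. ∎

The axioms $\Box_Y\varphi\to\varphi$ are true laws. The axioms $\Diamond_Y\varphi\to\Box_Y\Diamond_Y\varphi$ fail for $\varphi=\top$, by Gödel's second theorem.

### 3.3 Axiomatic system

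The system $\mathbf{ACP}$ combines Lewis's axioms for comparative possibility with the familiar axioms for two provability predicates [1]. Below, $Y\in\{L,M\}$.

**Propositional and Modal Axioms**

- (PC) All tautologies
- (K) $\Box_Y(\varphi\to\psi)\to(\Box_Y\varphi\to\Box_Y\psi)$
- (LÖB) $\Box_Y(\Box_Y\varphi\to\varphi)\to\Box_Y\varphi$
- (MODAL) $\Box_L\varphi\to\Box_M\varphi$
- (PER) $\Box_M\varphi\to\Box_L\Box_M\varphi$

**Conditional Axioms**

- (TR) $(\varphi\sqsubseteq\psi)\wedge(\psi\sqsubseteq\chi)\to(\varphi\sqsubseteq\chi)$
- (MON) $\Box_L(\varphi\to\psi)\to(\varphi\sqsubseteq\psi)$
- (DIS) $((\varphi\vee\psi)\sqsubseteq\varphi)\vee((\varphi\vee\psi)\sqsubseteq\psi)$
- (BOT) $(\varphi\sqsubseteq\bot)\to\Box_L\neg\varphi$
- (TOP) $\Diamond_M\psi\to((\psi\sqsubseteq\varphi)\leftrightarrow\Diamond_M\varphi)$
- (DEF) $(\varphi>\psi)\leftrightarrow\big(\Box_L\neg\varphi\vee\neg(\varphi\sqsubseteq(\varphi\wedge\neg\psi))\big)$

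**Inference Rules.** Modus ponens, and necessitation for $\Box_L$.

### 3.4 Soundness and completeness

**Definition (Graded Model).** A *graded model* is a tuple $(X,\prec,\ell,V)$. Here $\prec$ is a strict partial order on $X$, the *level* $\ell(x)$ lies in $\mathbb N\cup\{\infty\}$, and $V(x)$ is the set of variables true at $x$. We call $y$ a *successor* of $x$ if $x\prec y$. Forcing is defined by the Boolean clauses and the first three rows of Lemma 1, using at $x$ the rank function
$$r_x(\varphi)=\sup\{\ell(y)+1: x\prec y,\ y\Vdash\varphi\},\qquad\sup\varnothing=0.$$

**Lemma 3.** *If $\mathbf{ACP}\nvdash\chi$, then $\chi$ fails at a node of level $\infty$ in a finite graded model. The size of the model and its finite levels are bounded computably in $\chi$.*

*Proof.* An *atom* is a conjunction that contains each subformula of $\chi$ or its negation. Let $K$ be the number of atoms. For a maximal consistent set (MCS) $\Gamma$, let $P_Y(\Gamma)$ be the set of atoms $\tau$ with $\Diamond_Y\tau\in\Gamma$. By (MODAL), $P_M(\Gamma)\subseteq P_L(\Gamma)$.

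Build a tree of MCSs whose root contains $\neg\chi$. A node $\Gamma$ gets one child for each $\tau\in P_L(\Gamma)$, namely an MCS
$$\Delta\supseteq\{\tau,\Box_Y\neg\tau\}\cup\{\psi:\Box_L\psi\in\Gamma\},$$
where $Y=M$ if $\tau\in P_M(\Gamma)$ and $Y=L$ otherwise. It exists because (LÖB) and (MODAL) give $\Diamond_L(\tau\wedge\Box_Y\neg\tau)\in\Gamma$.

Löb's axiom yields $\Box_L\psi\to\Box_L\Box_L\psi$. With (PER), this gives $P_L(\Delta)\subseteq P_L(\Gamma)$ and $P_M(\Delta)\subseteq P_M(\Gamma)$. The inclusion for $Y$ is strict, so the tree has depth at most $2K$.

Let $\prec$ be the proper ancestor relation, and read $V$ off the MCSs. Give the root level $\infty$. If $\Gamma$ has depth $d$, give its child for $\tau$ level $\infty$ when $\tau\in P_M(\Gamma)$. Otherwise give it level
$$(2K-d)K+\#\{\text{atoms }\tau':\neg(\tau\sqsubseteq\tau')\in\Gamma\}.$$
The second summand is less than $K$, so finite levels strictly decrease with depth.

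Fix a node $\Gamma$. Define $r'$ in the same way as its rank function, with membership in place of forcing. If a proper descendant of $\Gamma$ contains the atom $\tau$, then $\tau\in P_L(\Gamma)$. If that descendant has level $\infty$, then $\tau\in P_M(\Gamma)$. Hence $r'(\tau)$ is attained at the child for $\tau$, and is $0$ if there is no such child.

By (TR), (MON) and (DIS), $\sqsubseteq$ is a total preorder in $\Gamma$, in which a disjunction is equivalent to a greatest disjunct. By (MON) and (BOT), its least class consists of the $\varphi$ with $\Box_L\neg\varphi\in\Gamma$. By (TOP), the $\varphi$ with $\Diamond_M\varphi\in\Gamma$ form its greatest class, if there are any. Therefore
$$r'(\varphi)>0\iff\Diamond_L\varphi\in\Gamma,\qquad r'(\varphi)=\infty\iff\Diamond_M\varphi\in\Gamma,$$
$$r'(\varphi)\le r'(\psi)\iff(\varphi\sqsubseteq\psi)\in\Gamma.$$
These equivalences hold first for atoms and then, by taking disjunctions, for all Boolean combinations of subformulas of $\chi$. Induction, using (DEF), now shows that forcing and membership agree on the subformulas of $\chi$. ∎

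**Lemma 4.** *For every finite graded model there are a stratification, a realization, and sentences $S_x$ consistent with $I\Sigma_1$, such that $I\Sigma_1\vdash S_x\to\varphi^*$ whenever $x\Vdash\varphi$. If $\ell(x)=\infty$, then $T+S_x$ is consistent.*

*Proof.* Let $T_0=I\Sigma_1$. Solovay's construction [16, 8] gives false sentences $S_x$, each consistent with $I\Sigma_1$, such that $I\Sigma_1$ proves that they are pairwise incompatible and that
$$S_x\to\bigwedge_{y\succ x}\Diamond_0S_y\ \wedge\ \Box_0\bigvee_{y\succ x}S_y.$$
Put $T_n=I\Sigma_1+\{\neg S_y:\ell(y)<n\}$ and $p^*=\bigvee\{S_y:p\in V(y)\}$.

We show by induction that each $S_x$ provably decides $\varphi^*$ as $x$ decides $\varphi$. Assume this for $\varphi$, and reason under $S_x$. The formula $\Diamond_n\varphi^*$ is equivalent to $\Diamond_0(\varphi^*\wedge\bigwedge_{\ell(y)<n}\neg S_y)$. By the display, this holds exactly when some $y\succ x$ has $y\Vdash\varphi$ and $\ell(y)\ge n$. Thus $\operatorname{rk}\varphi^*=r_x(\varphi)$, and Lemma 1 gives the modal and conditional steps. The Boolean steps are immediate.

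If $\ell(x)=\infty$, then $I\Sigma_1+S_x$ proves every axiom of $T$. ∎

**Theorem 5 (Soundness and Completeness).** *$\mathbf{ACP}\vdash\chi$ if and only if $\chi\in\mathbf{Pr}(\mathcal T)$ for every stratification $\mathcal T$.*

*Proof.* The modal axioms are standard, and the conditional axioms are immediate from Lemma 1. The rules preserve provability in $I\Sigma_1$. So $I\Sigma_1$ proves all realizations of theorems. The converse follows from Lemmas 3 and 4. ∎

### 3.5 Decidability

**Theorem 6.** *$\mathbf{ACP}$ has the finite model property and is decidable.*

*Proof.* If $\chi$ fails in a finite graded model, Lemma 4 gives a realization with $I\Sigma_1\nvdash\chi^*$, so $\chi$ is not a theorem. Lemma 3 gives the converse, with a computable bound on the search. ∎

## 4 Reflective Stratifications

The stratifications in Lemma 4 are built for the formula at hand. We now fix the natural one,
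$$\mathcal I:\qquad T_n=I\Sigma_{n+1},\qquad T=\mathsf{PA}.$$
Its additional feature is that each stratum proves reflection for the preceding one.

### 4.1 Semantics

**Definition (Constraints).** A stratification is *reflective* if it satisfies the following.

- (r1) For each $\Pi_2$ formula $B(y)$, $I\Sigma_1\vdash\forall n\,\Box_{n+1}\forall y\,(\Box_nB(y)\to B(y))$.
- (r2) For each sentence $A$, $T_{n+1}\vdash\Box_nA\to A$ for all sufficiently large $n$.
- (r3) Each $T_n$ is finitely axiomatizable over $T_0$.

We use two classical facts, for $n\ge1$. First, $I\Sigma_n$ is finitely axiomatizable [4, Theorem I.2.52]. Second, $I\Sigma_{n+1}$ proves uniform $\Pi_{n+3}$-reflection for $I\Sigma_n$ ([10, 14]; see also [4, Section I.4]). Both are verifiable in $I\Sigma_1$ with $n$ as a variable; for the use of formalized reflection, see [15, 5]. Hence $\mathcal I$ is reflective.

Throughout this section, $\mathcal T$ is a reflective stratification.

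**Definition (Effective Model).** Consider a graded model with $X\subseteq\mathbb N$, finitely many variables, and only finite levels. It is *effective* if the following hold.

- $X$, $\prec$, $\ell$, $V$ and the functions $x\mapsto r_x(\beta)\in\mathbb N\cup\{\infty\}$, for Boolean $\beta$, are primitive recursive.
- $I\Sigma_1$ proves that $\prec$ is transitive and that some primitive recursive *height* function strictly decreases along $\prec$.
- For Boolean $\beta$, $I\Sigma_1$ proves that $n<r_x(\beta)$ if and only if some $y\succ x$ has $y\Vdash\beta$ and $\ell(y)\ge n$.

A node $x$ is *reflecting* if $r_x(\beta)\ge\ell(x)$ for every Boolean $\beta$ true at $x$.

### 4.2 Arithmetical realization

The next lemma transfers an effective model, which may be infinite, to the fixed stratification. It preserves the exact ranks at reflecting nodes.

**Lemma 7 (Realization Lemma).** *Take an effective model and a new node $o\notin X$ with any valuation $V(o)$. There are a formula $L(x)$ and a realization with the following properties, where $\beta$ is any Boolean formula.*

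1. *$I\Sigma_1$ proves that exactly one $x\in X\cup\{o\}$ satisfies $L(x)$, and that for this $x$, $\beta^*$ holds if and only if $x\Vdash\beta$.*
2. *$L(o)$ is true, and $T_{\ell(x)}+L(x)$ is consistent for each $x\in X$.*
3. *$I\Sigma_1\vdash\forall n\,\Box_n\,\forall y\in X\,(L(y)\to\ell(y)\ge n)$.*
4. *$I\Sigma_1$ proves that if $L(x)$ holds for a reflecting $x\in X$, then $\operatorname{rk}\beta^*=r_x(\beta)$. For such $x$ it therefore proves that $\varphi^*$ is equivalent to $x\Vdash\varphi$, whenever $\varphi$ has depth at most one.*

*Proof.* Put $o\prec y$ for all $y\in X$. By the diagonal lemma, define together a primitive recursive function $h$ and a formula $L$ as follows.

- $h(0)=o$.
- $h(k+1)=y$ if $k$ codes a triple $(y,P,j)$ such that $h(k)\prec y$ and $P$ is a $T_{\ell(y)}$-proof of $\neg L(y)$. Otherwise $h(k+1)=h(k)$. The component $j$ is padding.
- $L(y)$ says that $h$ takes the value $y$ and takes no value $y'\succ y$.

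The formula $L$ is a conjunction of a $\Sigma_1$ and a $\Pi_1$ formula, so (r1) applies to $\neg L$. Let $p^*$ be $\exists y\,(L(y)\wedge p\in V(y))$.

*Item 1.* In $I\Sigma_1$, the function $h$ is weakly increasing along $\prec$. Its values form a chain, so at most one satisfies $L$. If it has a value in $X$, then such a value of least height satisfies $L$. Otherwise $L(o)$ holds. The claim about $\beta^*$ follows.

Two further facts are provable in $I\Sigma_1$:
$$y\in X\wedge L(y)\to\Box_{\ell(y)}\neg L(y),\tag{a}$$
$$L(x)\wedge x\prec y\to\Diamond_{\ell(y)}L(y).\tag{b}$$
For (a), consider the step at which $h$ moved to $y$. For (b), a proof of $\neg L(y)$ could be padded so as to be examined after $h$ reaches $x$, and then $h$ would leave $x$.

*Item 2.* If $L(y)$ were true for some $y\in X$, then by (a) the true theory $T$ would refute it. So $L(o)$ is true, and (b) gives the consistency claims.

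*Item 3.* Reason in $I\Sigma_1$. The case $n=0$ is trivial. Inside $T_{n+1}$, suppose that $y\in X$, $L(y)$ and $\ell(y)\le n$. By (a), $\Box_n\neg L(y)$. By (r1), $\neg L(y)$, a contradiction.

*Item 4.* Reason in $I\Sigma_1$, with $x$ reflecting and $L(x)$.

Suppose $n<r_x(\beta)$. Choose $y\succ x$ with $y\Vdash\beta$ and $\ell(y)\ge n$. By $\Sigma_1$-completeness and Item 1, $\Box_0(L(y)\to\beta^*)$. By (b), $\Diamond_n\beta^*$.

Suppose instead that $r_x(\beta)\le n$. By $\Sigma_1$-completeness, $T_0$ proves this inequality and proves that $h$ takes the value $x$. Inside $T_n$, the node satisfying $L$ is therefore $x$ or a successor of $x$. In the second case it has level at least $n$ by Item 3, so it does not force $\beta$. Hence
$$\Box_n\big(\beta^*\to L(x)\wedge x\Vdash\beta\big).$$
If $x\nVdash\beta$, this gives $\Box_n\neg\beta^*$. If $x\Vdash\beta$, then $\ell(x)\le r_x(\beta)\le n$ because $x$ is reflecting. So $\Box_n\neg L(x)$ by (a), and again $\Box_n\neg\beta^*$.

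Thus $\operatorname{rk}\beta^*=r_x(\beta)$. The last assertion follows from Lemma 1. ∎

### 4.3 Decidability at depth one

Fix finitely many variables. A *profile* $(v,r)$ consists of a valuation $v$ and a function $r$ from valuations to $\mathbb N\cup\{\infty\}$. Let $r(\beta)$ be the maximum of $r$ on the valuations satisfying $\beta$, or $0$ if there are none. A profile evaluates formulas of depth at most one, using $v$ for the variables and Lemma 1 for the operators.

**Theorem 8.** *Let $\mathcal T$ be reflective, and let $\chi$ have depth at most one.*

1. *$\chi\in\mathbf{Tr}(\mathcal T)$ if and only if $\chi$ holds in every profile with $r(v)=\infty$.*
2. *$\chi\in\mathbf{Pr}(\mathcal T)$ if and only if $\chi$ holds in every profile with $r(v)>0$.*

*Both problems are coNP-complete.*

*Proof.* Identify valuations with conjunctions of literals. A realization and a model of $T$ determine a profile: take the valuation $v$ that holds in the model, and renumber the finitely many ranks, preserving their order, $0$ and $\infty$. By (r2), $T\vdash v^*\to\Diamond_0v^*$, so $r(v)>0$. In $\mathbb N$ we have $r(v)=\infty$, because true sentences are consistent with $T$. This proves both "if" directions.

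Now let $\chi$ fail in $(v,r)$. Call a pair $(w,k)$ a *leaf*, with valuation $w$, level $k$ and no successors.

Suppose $r(v)=\infty$. Apply Lemma 7 to the leaves with $k<r(w)$, taking $V(o)=v$. Item 2 shows that $v^*$ is true and that $\operatorname{rk}w^*\ge r(w)$. If $r(w)$ is finite, then $w\ne v$, so Items 1 and 3 give $\operatorname{rk}w^*\le r(w)$. Hence $\chi^*$ is false.

Suppose $r(v)>0$. Take all leaves, and for each $n$ add a node $x_n$ of level $n$ and valuation $v$. Put $x_n\prec(w,k)$ when $r(w)>0$ and $k<r(w)+n$. The ranks at $x_n$ come from $r$ by adding $n$ to the nonzero values. So $x_n$ is reflecting and falsifies $\chi$. By Items 2 and 4, $T_n+\neg\chi^*$ is consistent for every $n$, and hence $T\nvdash\chi^*$.

For the upper bound, we may set $r$ to $0$ except at $v$ and at one maximizing valuation for each rank consulted in evaluating $\chi$. After renumbering, this is a certificate of polynomial size. Boolean formulas already give hardness. ∎

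### 4.4 Non-axiomatizability

A *machine* has finitely many counters and states, with an initial state. For each state $q$ and set $Z$ of counters it has exactly one transition $e$, taken when the state is $q$ and $Z$ is the set of counters with value zero. The transition moves to a specified state and adds $u_c(e)\in\{-1,0,1\}$ to each counter $c$, where $u_c(e)\ge0$ for $c\in Z$. Some transitions are *marked*.

Started with all counters zero, a machine has a unique run $e_0,e_1,\dots$. Let $c(i)$ be the value of $c$ just before $e_i$. Let $m(i)$ be the number of marked transitions among $e_0,\dots,e_{i-1}$. The machine is *recurrent* if $m$ is unbounded.

Recurrence is $\Pi^0_2$-hard. Indeed, counter machines compute all partial recursive functions [12]. Given such a function, let a machine evaluate it on $0,1,2,\dots$ in turn, taking a marked transition after each convergence. This machine is recurrent exactly when the function is total.

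We simulate a run by a sequence of worlds, each one stratum below the last. Upper bounds on ranks pass from each world to the next by $\Sigma_1$-completeness. At stratum $t$, a counter value $c$ is stored as a pair of upper bounds, $t+c$ and $t-c$. Reflection gives the current instruction rank at least $t$, and comparison with the two bounds then enforces the zero tests.

**Definition (Variables and Registers).** Fix a machine. We use the following variables.

- There is a *label* $s=(e,\pi)$ for each transition $e$ and parity $\pi\in\{0,1\}$. Put $s_i=(e_i,\,i\bmod2)$.
- There are *registers* $c^+$ and $c^-$ for each counter $c$, and one further register $b$. Each register $a$ has three variables $a_0,a_1,a_2$.
- There is one more variable $z$.

The *loss* of a register at $e$ is $\delta_{c^\pm}(e)=1\mp u_c(e)$, while $\delta_b(e)$ is $1$ if $e$ is marked and $0$ otherwise. Given a number $\theta$, define the integers
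$$g_{c^\pm}(i,t)=t\pm c(i),\qquad g_b(i,t)=\theta-m(i).$$
Every loss lies in $\{0,1,2\}$, and
$$g_a(i+1,t-1)=g_a(i,t)-\delta_a(e_i).\tag{1}$$

Write $\sqsubseteq_0$ for $\sqsubseteq$ and $\sqsubseteq_1$ for $\sqsubset$. For finite ranks, $\alpha\sqsubseteq_j\beta$ says that $r(\alpha)\le r(\beta)\mathbin{\dot-}j$, where $\mathbin{\dot-}$ is subtraction truncated at zero.

**Definition (The Formula $\Phi$).** For a label $s=(e,\pi)$ whose transition has zero set $Z$, let $C_s$ be the conjunction of the following.

- (next) $s\sqsubseteq N_s$. Here $N_s$ is the disjunction of the labels $(e',1-\pi)$ such that $e'$ starts in the state where $e$ ends.
- (test) $s\sqsubseteq c^-_\pi$ for each $c\in Z$, and $s\sqsubset c^+_\pi$ for each $c\notin Z$.
- (loss) $a_2\sqsubseteq_{\lceil\delta/2\rceil}a_\pi$ and $a_{1-\pi}\sqsubseteq_{\lfloor\delta/2\rfloor}a_2$ for each register $a$, where $\delta=\delta_a(e)$.
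- (budget) $\Diamond_Lb_\pi$.
- (start) If $s=s_0$: $c^+_0\sqsubseteq s_0$ and $c^-_0\sqsubseteq s_0$ for each counter $c$.

Put $\Theta=\bigwedge_s(s\to C_s)$ and
$$\Phi=\Box_L\Theta\ \wedge\ (\top\sqsubseteq s_0)\ \wedge\ (b_0\sqsubseteq z)\ \wedge\ \Box_L(z\to\Box_L\neg z).$$

The formula $\Phi$ has depth two and is computable from the machine. Its last two conjuncts force the rank of $b_0$ to be a standard number, even in a nonstandard model.

**Lemma 9.** *If $T+\Phi^*$ is consistent for some realization, then the machine is not recurrent.*

*Proof.* For a model $\mathfrak A$ of $I\Sigma_1$, let $\rho_{\mathfrak A}(\alpha)$ be the least *standard* $n$ with $\mathfrak A\vDash\Box_n\neg\alpha^*$, or $\infty$ if there is none. Put $\infty\mathbin{\dot-}j=\infty$. We use three observations.

(A) *If $\mathfrak A\vDash(\alpha\sqsubseteq_j\beta)^*$, then $\rho_{\mathfrak A}(\alpha)\le\rho_{\mathfrak A}(\beta)\mathbin{\dot-}j$.* If $\rho_{\mathfrak A}(\beta)$ is finite, it is the rank of $\beta^*$ in $\mathfrak A$, and Lemma 1 applies. Otherwise there is nothing to prove.

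(B) *If $\mathfrak A\vDash\Diamond_nA\wedge\Box_0\Theta^*$ with $n$ standard, there is a model $\mathfrak B\vDash T_n+A+\Theta^*+\Box_0\Theta^*$ with $\rho_{\mathfrak B}\le\rho_{\mathfrak A}$.* By the derivability conditions and compactness, $\{A\}\cup\{B:\mathfrak A\vDash\Box_nB\}$ has a model $\mathfrak B$. This set contains $T_n$ and $\Theta^*$. By $\Sigma_1$-completeness, it also contains every $\Sigma_1$ sentence true in $\mathfrak A$, which gives the remaining claims.

(C) *There is an $n_0$ such that, for every label $s$ and every $t>n_0$, each model $\mathfrak A$ of $T_t+s^*$ has $\rho_{\mathfrak A}(s)\ge t$.* Apply (r2) to the finitely many sentences $\neg s^*$ to get $T_t\vdash s^*\to\Diamond_{t-1}s^*$.

Now let $\mathfrak M\vDash T+\Phi^*$. By (r2), there is a standard $\theta$ with $T_\theta\vdash\Box_0\neg z^*\to\neg z^*$. The last conjunct of $\Phi$ then gives $\mathfrak M\vDash\Box_\theta\neg z^*$. By (A), $\rho_{\mathfrak M}(b_0)\le\theta$. We define $g_b$ with this $\theta$.

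Also by (r2), $T$ proves the consistency of each $T_n$. So $\rho_{\mathfrak M}(\top)=\infty$, and (A) gives $\rho_{\mathfrak M}(s_0)=\infty$.

Fix any $j$. We show that $m(j)<\theta$. Put $t_i=n_0+1+j-i$ for $i\le j$. We construct models $\mathfrak M_0,\dots,\mathfrak M_j$, writing $\rho_i$ for $\rho_{\mathfrak M_i}$, such that
$$\mathfrak M_i\vDash T_{t_i}+s_i^*+\Theta^*+\Box_0\Theta^*,$$
$$\rho_i(a_{i\bmod2})\le\max(0,g_a(i,t_i))\quad\text{for every register }a.\tag{2}$$

*Base.* Since $\mathfrak M\vDash\Diamond_{t_0}s_0^*$, Löb's theorem gives $\mathfrak M\vDash\Diamond_{t_0}(s_0^*\wedge\Box_{t_0}\neg s_0^*)$. Apply (B) to obtain $\mathfrak M_0$. Then $\rho_0(s_0)\le t_0$, so (start) gives $\rho_0(c_0^\pm)\le t_0$. Moreover, $\rho_0(b_0)\le\theta$. This is (2) for $i=0$.

*Step.* Let $i<j$ and $\pi=i\bmod2$. By (C) and (next), $\rho_i(N_{s_i})\ge t_i$, so $\mathfrak M_i\vDash\Diamond_{t_{i+1}}N_{s_i}^*$. Apply (B) to obtain $\mathfrak M_{i+1}$. By (loss),
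$$\rho_{i+1}(a_{1-\pi})\le\rho_i(a_{1-\pi})\le\rho_i(a_\pi)\mathbin{\dot-}\delta_a(e_i).$$
With (1), this proves the inequalities (2) for $i+1$.

The model $\mathfrak M_{i+1}$ satisfies $s^*$ for some disjunct $s$ of $N_{s_i}$. We must show that $s=s_{i+1}$. Let $Z$ be the zero set of $s$, and write $t=t_{i+1}$. By (C), $\rho_{i+1}(s)\ge t>0$. Now apply (test) and (2).

- If $c\in Z$, then $t\le\rho_{i+1}(s)\le\max(0,\,t-c(i+1))$. So $c(i+1)=0$.
- If $c\notin Z$, then $t\le\rho_{i+1}(s)\le t+c(i+1)-1$. So $c(i+1)>0$.

Thus $s$ has the correct zero set, as well as the correct state and parity. Hence $s=s_{i+1}$.

Finally, (budget) in $\mathfrak M_j$ gives $0<\rho_j(b_{j\bmod2})\le\max(0,\theta-m(j))$. So $m(j)<\theta$. Since $\theta$ does not depend on $j$, the machine is not recurrent. ∎

**Lemma 10.** *If the machine is not recurrent, then $\Phi^*$ is true for some realization.*

*Proof.* Choose $\theta$ with $m(i)<\theta$ for all $i$. This bound need not be provable, so we construct a model whose verification in $I\Sigma_1$ does not use it. The model has two disjoint kinds of nodes.

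- A *run node* is a pair $(i,t)$ with $m(i+t)<\theta$. It has level $t$ and valuation $\{s_i\}$.
- A *leaf* is a pair $(p,k)$, where $p$ is a register variable, and $k<\theta$ if $p\in\{b_0,b_1,b_2\}$. It has level $k$, valuation $\{p\}$ and no successors.

For a run node $x=(i,t)$, with $\pi=i\bmod2$, put
$$G_x(a_\pi)=g_a(i,t),\qquad G_x(a_2)=g_a(i,t)-\lceil\delta_a(e_i)/2\rceil,\qquad G_x(a_{1-\pi})=g_a(i,t)-\delta_a(e_i).$$
The successors of $x$ are the leaves $(p,k)$ with $k<G_x(p)$, and the pairs $(i',t')$ with
$$i\le i',\qquad t'<t,\qquad i'+t'\le i+t.$$
These pairs are run nodes because $m$ is nondecreasing. The next three steps take place in $I\Sigma_1$.

*The model is effective.* The order is clearly transitive on run nodes. For transitivity at leaves, we need $G_y\le G_x$ whenever $x=(i,t)\prec y=(i',t')$. If $i'=i$, this holds because $g_a$ is nondecreasing in $t$. If $i'>i$, then for each variable $p$ of a register $a$, equation (1) gives
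$$G_y(p)\le g_a(i',t')\le g_a(i',\,t-(i'-i))\le g_a(i+1,t-1)\le G_x(p).$$
Give $(i,t)$ height $t+1$, and give leaves height $0$. Each node has a primitive recursively given finite list of successors, from which its ranks are computed.

*Run nodes are reflecting.* Let $x=(i,t)$. Every run node above $x$ has level less than $t$. If $t>0$, both $(i,t-1)$ and $(i+1,t-1)$ are successors of $x$. Hence
$$r_x(s_i)=r_x(s_{i+1})=t,\qquad r_x(p)=\max(0,G_x(p))\ \text{ for register variables }p.\tag{3}$$
For $t>0$, the successor $(i,t-1)$ has the same valuation as $x$, so $x$ is reflecting. For $t=0$ this is trivial.

*The run node $x=(i,t)$ forces $C_{s_i}$.* Conditions (next) and (loss) follow directly from (3). For (test), we have $r_x(c^-_\pi)=t$ if $c(i)=0$, and $r_x(c^+_\pi)>t$ if $c(i)>0$. For (budget), $m(i)\le m(i+t)<\theta$. For (start), if $s_i=s_0$ then $\pi=0$ and all counters are zero, so $r_x(c_0^\pm)=t=r_x(s_0)$.

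Apply Lemma 7 with $V(o)=\varnothing$. This realizes all variables except $z$. Provably, $s^*$ implies $L(x)$ for a run node $x$ labelled $s$. By Item 4 and the steps above, $I\Sigma_1\vdash\Theta^*$. So $(\Box_L\Theta)^*$ is true.

By the choice of $\theta$, every pair $(0,t)$ is in fact a run node. Item 2 therefore gives $\operatorname{rk}s_0^*=\infty$, so $(\top\sqsubseteq s_0)^*$ is true. The variable $b_0$ holds only at nodes of level below $\theta$, so Items 1 and 3 give $\operatorname{rk}b_0^*\le\theta$.

By (r3), choose a sentence $\sigma$ that axiomatizes $T_\theta$ over $T_0$, and put
$$z^*=\sigma\wedge\Box_0\neg\sigma.$$
Then $T_0\vdash z^*\to\Box_0\neg z^*$, so the last conjunct of $\Phi^*$ is true. By Gödel's second theorem for $T_0+\sigma$, the theory $T_\theta+z^*$ is consistent. Hence $\operatorname{rk}z^*>\theta\ge\operatorname{rk}b_0^*$, and the remaining conjunct is true. ∎

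**Theorem 11 (Main Theorem).** *Let $\mathcal T$ be a reflective stratification, such as the stratification $\mathcal I$ of $\mathsf{PA}$. Then $\mathbf{Pr}(\mathcal T)$ is $\Pi^0_2$-complete. Every set $\Lambda$ with*
$$\mathbf{Pr}(\mathcal T)\subseteq\Lambda\subseteq\mathbf{Tr}(\mathcal T)$$
*is $\Pi^0_2$-hard, and so is not recursively axiomatizable. This holds already for formulas of depth two whose only non-Boolean operator is $>$.*

*Proof.* If the machine is recurrent, then $\neg\Phi\in\mathbf{Pr}(\mathcal T)$ by Lemma 9. Otherwise $\neg\Phi\notin\mathbf{Tr}(\mathcal T)$ by Lemma 10. So recurrence many-one reduces to $\Lambda$, and $\Lambda$ is not recursively enumerable.

Membership of $\varphi$ in $\mathbf{Pr}(\mathcal T)$ says that for every assignment of sentences to its finitely many variables there is a $T$-proof of $\varphi^*$. This is a $\Pi^0_2$ condition.

Finally, $\Box_M$ does not occur in $\Phi$, and $\Box_L\varphi$ may be replaced by $\neg\varphi>\bot$, by Lemma 1. ∎

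## 5 Application

We apply the results to the three kinds of antecedent distinguished in [6], using the stratification $\mathcal I$.

**Case 1: Possible Antecedents.** If $\mathsf{PA}$ does not refute $A$, then $A>B$ is true exactly when $\mathsf{PA}\vdash A\to B$. Every theorem of $\mathsf{PA}$ survives the supposition.

**Case 2: Countermathematical Antecedents.** If $I\Sigma_{n+1}$ refutes $A$ and $I\Sigma_n$ does not, where $n\ge1$, then $A>B$ is true exactly when $I\Sigma_n+A\vdash B$. Ackermann's function is provably total in $I\Sigma_2$ but not in $I\Sigma_1$. So the first conditional of the Introduction is false and the second is true.

Although these truth conditions are simple, their laws encode every $\Pi^0_2$ question. For example, let a machine take a marked transition whenever it finds a new pair of twin primes. Then $\neg\Phi$ is a law, in either sense, exactly when there are infinitely many twin primes.

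**Case 3: Anti-Logical Antecedents.** So far $\Box_L$ has meant provability in $I\Sigma_1$, and antecedents refuted by that theory have been vacuous. Huang and Wen intend $\Box_L$ to be logical necessity, and they allow nontrivial reasoning from contradictions. Both features can be added.

Let $\Box'_0$ be provability in pure first-order logic, and let $\Box'_n$ be provability in $I\Sigma_n$ for $n\ge1$. Let $E(x,y)$ be any arithmetical formula, which specifies the consequences of logically contradictory antecedents. For example, it may express derivability in a paraconsistent logic. A *three-layer realization* $\circ$ reads $\Box_L$ as $\Box'_0$, reads $\Box_M$ as $\exists n\,\Box'_n$, and puts
$$(\varphi>\psi)^\circ=\big(\Box'_0\neg\varphi^\circ\wedge E(\ulcorner\varphi^\circ\urcorner,\ulcorner\psi^\circ\urcorner)\big)\vee\exists n\,\big(\Diamond'_n\varphi^\circ\wedge\Box'_n(\varphi^\circ\to\psi^\circ)\big).$$

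**Corollary 12.** *For every $E$, the formulas whose three-layer realizations are all provable in $\mathsf{PA}$ form a $\Pi^0_2$-complete set. Those whose three-layer realizations are all true form a $\Pi^0_2$-hard set. Depth two suffices.*

*Proof.* Every conditional $\alpha>\beta$ in $\Phi$ has Boolean arguments. Replace it by $\Box_L\neg\alpha\vee(\alpha>\beta)$. Up to logical equivalence, this removes $E$. Lemma 1 then applies to the modified comparisons, with the rank $\operatorname{rk}'$ defined from $\Box'$.

The proof of Lemma 9 carries over. It applies Löb's theorem and observation (B) only at the levels $t_i\ge1$, where $\Sigma_1$-completeness is available.

For Lemma 10, take the realization $*$ constructed there for $\mathcal I$. Let $\iota$ be a sentence that, provably in $I\Sigma_1$, axiomatizes $I\Sigma_1$. Put $p^\circ=\iota\wedge p^*$ for every variable. For any disjunction $\alpha$ of variables, $I\Sigma_1$ proves
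$$\operatorname{rk}'\alpha^\circ=\begin{cases}0&\text{if }\operatorname{rk}\alpha^*=0,\\ \operatorname{rk}\alpha^*+1&\text{otherwise.}\end{cases}$$
This change preserves $0$, $\infty$ and the order of ranks. So the two middle conjuncts of $\Phi$ remain true, and $I\Sigma_1$ proves $s^*\to C_s^\circ$ and $z^*\to\Box'_0\neg z^\circ$. Pure logic therefore proves $s^\circ\to C_s^\circ$ and $z^\circ\to\Box'_0\neg z^\circ$, which gives the other two conjuncts.

The reduction and the upper bound now follow as in Theorem 11. ∎

## 6 Conclusion

Grading impossibility by the amount of induction given up yields a non-vacuous conditional whose truth depends on a proof connecting antecedent and consequent. It satisfies the conditional axioms of $\mathbf{SCP1}$. Its laws of depth one are decidable, and so are the laws provable under all stratifications. Its full propositional logic, however, is $\Pi^0_2$-complete, and no arithmetically definable treatment of contradictory antecedents changes this. A completeness theorem for abstract stratified models therefore cannot be carried over to this interpretation by any recursive choice of axioms.

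Three questions remain. We have only a lower bound for the true laws $\mathbf{Tr}(\mathcal I)$. Our reduction uses an unbounded number of variables, so the complexity of the one-variable fragment is not determined here. Finally, the proof needs reflection at every step, and so it does not cover Feferman's original grading of the axioms of $\mathsf{PA}$ by their Gödel numbers.
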